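\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rhom}{\rho_{\mathrm{m}}}
\newcommand{\Sim}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}
\title{On Exponential Strong Converses for\\ Non-Interactive Simulation from Finite Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe samples of a finite source $P$ with maximal correlation below one, and wish to generate $n$ i.i.d.\ copies of a finite target $Q$. When the samples are unlimited, we show that the minimum rate of common randomness is a generalization of the information-correlation function. Below this rate the total variation error tends to one exponentially fast, even if communication at a sufficiently small positive rate is allowed. In particular, non-interactive simulation obeys a direct product theorem: if one copy of $Q$ cannot be simulated, then every simulation of $n$ copies has error $1-e^{-\Omega(n)}$. These results extend to boxes with independent inputs. When the samples are limited, we prove an exponential strong converse for a singular value bound. This bound is tight if $P$ is binary, $Q$ can be obtained from $P$ letter by letter, and $\rhom(Q)>\rhom(P)^2$. The converses follow from a transfer theorem, which replaces samples that are close to i.i.d.\ in relative entropy by exactly i.i.d.\ ones. The exponents are positive but not explicit.
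\end{abstract}

\noindent\textbf{Index terms---} Non-interactive simulation, strong converse, direct product theorem, conditional maximal correlation, information-correlation function

\section{Introduction}

In non-interactive simulation, two terminals hold the two halves of i.i.d.\ samples of a source $P=P_{XY}$. Each processes its half so that the outputs resemble $n$ i.i.d.\ copies of a target $Q=Q_{UV}$. G\'acs and K\"orner \cite{GK} solved the case in which the target is a common bit, and Wyner \cite{Wyner} solved the case in which the source is one. The general problem is discussed in \cite{KA,BSKW}.

Most later work concerns a single copy of the target, generated from any number of samples. The set $\Sim(P)$ of targets that can be approximated in this way is computable to any accuracy \cite{GKS,DMN,Wang}. Outer bounds on it come from the maximal correlation $\rhom$ \cite{Wit}, from hypercontractivity \cite{KA}, and from Gaussian isoperimetry \cite{Borell}. For $n$ copies, Yu \cite{Yu} obtained an impossibility result from the \emph{information-correlation function} of \cite{YLC},
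\[
C_\beta(Q)=\inf_{W:\ \rhom(U;V|W)\le\beta} I(U,V;W).
\]

A single-copy impossibility result keeps the error for $n$ copies away from zero. It does not exclude a protocol that produces a perfect sample of $Q^n$ half of the time, and over infinite alphabets such protocols exist. Let $X$ and $Y$ be uniform on $[0,1]$, equal with probability $1/2$ and independent otherwise. Then $\rhom(X;Y)=1/2$, so a common bit cannot be simulated. Yet one sample yields any number of common bits with error at most $1/2$.

An \emph{exponential strong converse} rules this out by showing that the error is $1-e^{-\Omega(n)}$. Such converses are known for Wyner's problem \cite{YT}, and, through hypercontractivity, for the generation of common bits \cite{BM,GR}. There are, however, targets outside $\Sim(P)$ that pass both the maximal correlation test and the hypercontractivity test (Remark \ref{rem:borell}).

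In this paper, we prove the following results for every finite source with $\rhom(P)<1$ and every finite target.
\begin{enumerate}
\item With unlimited samples, the optimal rate of common randomness is obtained from $C_\beta$ by replacing its constraint with $Q_{UV|W=w}\in\Sim(P)$. An exponential strong converse holds at this rate (Theorem \ref{thm:main}). Hence every single-copy impossibility result is amplified exponentially by repetition, in analogy with Raz's theorem for games \cite{Raz}.
\item With limited samples, an exponential strong converse holds for a bound that counts singular values above $\rhom(P)^2$ (Theorem \ref{thm:limited}). The bound is tight for a class of problems with binary sources.
\item The first result remains true when the terminals receive independent inputs and must simulate a box (Theorem \ref{thm:box}).
\end{enumerate}
Each converse tolerates interactive communication at a sufficiently small positive rate.

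As in \cite{GE,TW}, we begin by conditioning on the success of the protocol. The samples are then no longer i.i.d., and the local maps are known to behave well only on a set of vanishing probability. Our main tool, Theorem \ref{thm:transfer}, carries their correlations back to i.i.d.\ samples. Its proof uses the conditional correlation ratio and the conditional maximal correlation studied in \cite{Yu}.

\section{Definition}

Random variables take finitely many values, except possibly the private randomness of a protocol. Logarithms are natural. Throughout, $P$ has positive marginals and $\rhom(P)<1$. (If $\rhom(P)=1$, unlimited samples contain unlimited common randomness.) We usually omit superscripts, writing $X=(X_1,\dots,X_N)$ for the samples and $U=(U_1,\dots,U_n)$ for the outputs. A variable is \emph{generated from} $A$ if, given $A$, it is independent of all variables introduced before it.

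\begin{defn}
The \emph{single-copy simulation set} $\Sim(P)$ is the closure of the set of laws of pairs $(U_1,V_1)\in\mathcal U\times\mathcal V$ such that $U_1\to X\to Y\to V_1$ and $(X,Y)\sim P^N$ for some $N$.
\end{defn}

\begin{defn}
In an \emph{$(n,R,R_{\rm c})$-protocol}, the terminals observe $X$ and $Y$ respectively, where $(X,Y)\sim P^N$ and $N$ is arbitrary. They also have private randomness and a common random variable $M$ with at most $e^{nR}$ values. These resources are mutually independent. The terminals communicate interactively, with at most $e^{nR_{\rm c}}$ possible transcripts, and then output $U\in\mathcal U^n$ and $V\in\mathcal V^n$. The \emph{error} is the total variation distance between the law of $(U,V)$ and $Q^n$.
\end{defn}

For a pmf $\pi$, which may depend on $T$, let $D(A\|\pi|T)$ be the expected relative entropy from the conditional law of $A$ given $T$ to $\pi$. We will often use the identity
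\begin{equation}\label{eq:id}
D(A\|\pi|T,Z)=D(A\|\pi|T)+I(A;Z|T).
\end{equation}
We also use superadditivity: $\sum_i D(A_i\|\pi_i|T)\le D(A\|\prod_i\pi_i|T)$.

In asymptotic statements, $N$ and all random variables depend on $n$, while the alphabets of individual letters are fixed. No relation between $N$ and $n$ is assumed.

\begin{defn}
A sequence $A=(A_1,\dots,A_N)$ is \emph{nearly i.i.d.\ given $W$}, with \emph{reference law} $\lambda$, if $\lambda$ does not depend on $n$ and $D(A\|\lambda^N|W)=o(n)$. A tuple of sequences is read as a sequence of tuples. A subset of $[N]=\{1,\dots,N\}$ is read as its indicator sequence.
\end{defn}

\begin{rem}\label{rem:closure}
By data processing, this property is preserved by memoryless channels. It is also preserved by conditional copying. Indeed, let $(A,B)$ be nearly i.i.d.\ given $W$, and let $A'$ be a conditionally independent copy of $A$ given $(B,W)$. By the chain rule, the relative entropy of $(A,A',B)$ with respect to the reference law $\lambda(b)\lambda(a|b)\lambda(a'|b)$ is at most twice that of $(A,B)$.
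\end{rem}

\begin{defn}
For a joint pmf $\pi_{AB}$, let $s^*(\pi)$ be the smallest $s\ge0$ such that $D(\nu\pi_{B|A}\|\pi_B)\le sD(\nu\|\pi_A)$ for all $\nu\ll\pi_A$.
\end{defn}

Ahlswede and G\'acs \cite{AG} showed that $s^*(\pi)<1$ whenever $\rhom(\pi)<1$. Moreover, $s^*$ is convex in the channel $\pi_{B|A}$ for fixed $\pi_A$, because relative entropy is jointly convex.

Finally, for random vectors we write
\[
\langle u,v\rangle=\tfrac1n\E[u^\top v],\qquad \|u\|^2=\langle u,u\rangle,
\]
and $u\approx v$ means $\|u-v\|\to0$. We encode the outputs by the vectors $f=(f_1,\dots,f_n)$ and $g=(g_1,\dots,g_n)$, where $f_j\in\mathbb R^{\mathcal U}$ and $g_j\in\mathbb R^{\mathcal V}$ are the indicator vectors of $U_j$ and $V_j$. Thus $\|f\|=\|g\|=1$. Let $\|\cdot\|_*$ be the trace norm of a matrix. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:trace}
\E\big\|\E[uv^\top|T]\big\|_*\le n\|u\|\,\|v\|.
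\end{equation}

\section{Properties of Nearly I.I.D.\ Sources}

The purpose of this section is to prove the following theorem.

\begin{thm}\label{thm:transfer}
(Transfer). Fix a finite source $P$ with $\rhom(P)<1$, finite sets $\mathcal U,\mathcal V$, and $\epsilon>0$. There are $\delta>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $N$. Suppose that
\[
D(X,Y\|P^N|M)\le\delta n,
\]
that $U\in\mathcal U^n$ is a function of $(X,M)$, and that $V\in\mathcal V^n$ is a function of $(Y,M)$. Then, on an extension of the probability space, there are a variable $T$ that determines $M$, and samples $(\hat X,\hat Y)\sim P^N$ independent of $T$, such that
\begin{equation}\label{eq:transfer}
I(U,V;T|M)\le\epsilon n,\qquad
\E\big\|\E[fg^\top-\hat f\hat g^\top|T]\big\|_*\le\epsilon n,
\end{equation}
where $\hat f=\E[f|\hat X,T]$ and $\hat g=\E[g|\hat Y,T]$.
\end{thm}

\begin{rem}\label{rem:blocks}
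Given $T$, the blocks $\hat f_j$ and $\hat g_j$ are probability vectors computed locally from i.i.d.\ samples. Hence $\E[\hat f_j\hat g_j^\top|T]\in\Sim(P)$. The trace norms of the diagonal blocks of a matrix sum to at most its trace norm. Therefore \eqref{eq:transfer} implies
\[
\frac1n\sum_{j=1}^n\E\,\mathrm{dist}\big(P_{U_jV_j|T},\Sim(P)\big)\le\epsilon,
\]
where $\mathrm{dist}$ is the Euclidean distance.
\end{rem}

It is easy to make the samples i.i.d.\ by changing a small fraction of them, but such a change may destroy the outputs. We therefore smooth each output by averaging its posterior mean over random subsets of the samples. The smoothed output retains almost all correlation with the other terminal (Lemma \ref{lem:invisible}). It is close to a linear combination of averages over very sparse subsets (Lemma \ref{lem:extra}). Publishing one sparse subset of each density makes these averages insensitive to the change (Lemma \ref{lem:cont}).

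\subsection{Basic Properties: Correction, Wringing, and Pinning}

The first lemma is a noisy form of Marton's sequential coupling \cite{Marton}. Its proof is given in Appendix \ref{app:corr}.

\begin{lem}\label{lem:corr}
(Correction). Fix a pmf $\lambda$ and $t\in(0,1)$. Let $\mathsf N_t$ be the channel that keeps its input with probability $1-t$ and otherwise draws a fresh letter from $\lambda$. There is a constant $K$ with the following property. From any $(A,T)$ with $D(A\|\lambda^N|T)<\infty$, one can generate a sequence $\hat A\sim\lambda^N$, independent of $T$, such that
\[
D\big(\hat A\,\big\|\,\mathsf N_t^N(\cdot|A)\,\big|\,A,T\big)\le K\,D(A\|\lambda^N|T).
\]
\end{lem}

Suppose that $A$ and $B$ belong to a tuple that is nearly i.i.d.\ given $W$, and that $A_i$ and $B_i$ are independent under the reference law. Lemma \ref{lem:corr} with $T=(B,W)$ gives an exactly i.i.d.\ sequence $\hat A$ independent of $(B,W)$. By the chain rule, the tuple remains nearly i.i.d.\ when $\hat A$ is appended, the reference law being extended by $\mathsf N_t$. We call this \emph{correcting $A$ against $B$}.

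The second lemma turns a bound on relative entropy into a bound on conditional correlations. It belongs to the family of wringing arguments \cite{Dueck,Ahlswede,Kosut}, and is related to the measure decompositions in \cite{Austin,Eldan}. Its proof is given in Appendix \ref{app:wring}.

\begin{lem}\label{lem:wring}
(Wringing). Fix $s\in[0,1)$ and a finite list of joint pmfs, each having $s^*<s$ or $s^*=0$. Suppose that
\[
D(A,B\|\pi_1\times\dots\times\pi_N|T)=o(n),
\]
where each $\pi_i$ is a member of the list determined by $T$. Then one can generate from $(A,B,T)$ a variable $Z$ with $I(A,B;Z|T)=o(n)$ such that, uniformly over vector-valued functions $u$ of $(A,T)$,
\[
\|\E[u|B,T,Z]\|^2\le\|\E[u|\Gamma,A_\Gamma,T,Z]\|^2+o(1)\|u\|^2 .
\]
Here $\Gamma\subseteq[N]$ contains each index independently with probability $s$, and is independent of everything else.
\end{lem}

\begin{rem}
In terms of the conditional correlation ratio $\theta$ of \cite{Yu}, the proof shows that $\theta^2(u;B|T,Z)\le\theta^2(u;\Gamma,A_\Gamma|T,Z)+o(1)$ for real-valued $u$. For $s=0$, this says that $\rhom(A;B|T,Z)\to0$.
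\end{rem}

For the rest of this section, suppose that Theorem \ref{thm:transfer} fails for some $\epsilon$. Then there is a sequence of counterexamples with $n\to\infty$ and $D(X,Y\|P^N|M)=o(n)$. We will show that \eqref{eq:transfer} holds along a subsequence. The statements below concern the first terminal, and each has a counterpart for the second.

We first choose a variable $W$ after which $o(n)$ further nats do not change the relevant posterior means. This is an instance of pinning \cite{Montanari,RT}. For a rational $a>0$, an \emph{$a$-set} is a random set $S\subseteq[N]$ that contains each index independently with probability $e^{-a}$ and is independent of $(X,W)$. For such a set, put
\[
h(S)=\E[f|S,X_S,W].
\]
This is a fixed function of $(S,X_S,W)$, whichever $a$-set is used.

\begin{lem}\label{lem:pin}
(Pinning). Along a subsequence, there is a variable $W$ that determines $M$ and satisfies $I(X,Y;W|M)=o(n)$, such that the following hold for every rational $a>0$ and every $a$-set $S$.

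(a) If $I(X;Z|S,X_S,W)=o(n)$, then $\E[f|S,X_S,W,Z]\approx h(S)$.

(b) The quantity $\|h(S)\|^2$ converges to a limit $\kappa(a)\in[0,1]$.

\noindent The same $W$ serves both terminals.
\end{lem}

\begin{proof}
Let $J,J_1,J_2,\dots$ be uniform on $[n]$, and independent of each other and of everything else. Put
\[
W_\ell=\big(M,(J_k,U_{J_k},V_{J_k})_{k\le\ell}\big),\qquad
\eta_a(\ell)=H(U_J|J,S,X_S,W_\ell),
\]
where $S$ is an independent set of density $e^{-a}$. The function $\eta_a$ is bounded and non-increasing. Pass to a subsequence along which $\eta_a(\lceil\gamma n\rceil)$ converges to some $\bar\eta_a(\gamma)$ for all positive rationals $a,\gamma$. Let $\bar\eta_a(0)=\lim_{\gamma\downarrow0}\bar\eta_a(\gamma)$. Do the same for the second terminal.

By a diagonal argument, we can choose $\ell=o(n)$ with $\ell/n$ tending to zero so slowly that $\eta_a(\ell)\to\bar\eta_a(0)$ for every $a$, and likewise for the second terminal. Set $W=W_\ell$. Then $I(X,Y;W|M)\le\ell\log|\mathcal U||\mathcal V|=o(n)$. Passing to a further subsequence gives (b).

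To prove (a), write $T=(S,X_S,W)$ and fix a rational $\gamma>0$. Let $O_k$ consist of $k$ fresh uniform indices together with the corresponding entries of $U$. By the chain rule and data processing,
\[
\sum_{0\le k<\lceil\gamma n\rceil}I(U_J;Z|J,T,O_k)=I(O_{\lceil\gamma n\rceil};Z|T)\le I(X;Z|T)=o(n).
\]
Hence one of the terms is $o(1)$. For that $k$,
\[
H(U_J|J,T,Z)\ge H(U_J|J,T,O_k)-o(1)\ge\eta_a(\ell+k)-o(1)\ge\bar\eta_a(2\gamma)-o(1).
\]
Since $H(U_J|J,T)\to\bar\eta_a(0)$ and $\gamma$ is arbitrary, we obtain $I(U_J;Z|J,T)\to0$. Pinsker's inequality now gives (a).
\end{proof}

We fix this $W$. By \eqref{eq:id}, $(X,Y)$ is nearly i.i.d.\ given $W$, with reference law $P$.

\subsection{Other Properties: Commutation, Extrapolation, and Continuity}

For an $a$-set $S$, define the \emph{smoothed output}
\[
F_a=\E[h(S)|X,W].
\]
It is a function of $(X,W)$, and its blocks are probability vectors. We also set $F_0=f$ and $\kappa(0)=1$.

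\begin{lem}\label{lem:comm}
(Commutation). Suppose $I(X;Z_0|W)=o(n)$. Let $S$ be an $a$-set and $S'$ an $a'$-set, independent of each other and jointly independent of $(X,W,Z_0)$. Then
\[
\E[h(S)|S,S',X_{S'},W,Z_0]\approx h(S\cap S').
\]
\end{lem}

\begin{proof}
Let $T=(S,S',X_{S\cap S'},W,Z_0)$, $A=X_{S\setminus S'}$ and $B=X_{S'\setminus S}$, with blank letters in the other positions. Given $T$, the relative entropy of $(A,B)$ to the corresponding product law is at most $D(X\|P_X^N|W,Z_0)=o(n)$. In each position one of the two letters is constant, so Lemma \ref{lem:wring} applies with $s=0$. By the Pythagorean theorem, it gives a variable $Z$ such that
\[
\E[h(S)|B,T,Z]\approx\E[h(S)|T,Z].
\]
Apply Lemma \ref{lem:pin} to $S$ and to the $(a+a')$-set $S\cap S'$, with the extra variable $(S,S',Z_0,Z)$. In both cases the conditional mutual information is at most $I(X;Z_0|W)+I(X;Z|T)=o(n)$. We obtain
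\[
h(S)\approx\E[f|A,T,Z],\qquad \E[f|T,Z]\approx h(S\cap S').
\]
Therefore $\E[h(S)|B,T,Z]\approx h(S\cap S')$. Taking the conditional expectation given $(B,T)$ completes the proof.
\end{proof}

Given $(X,W)$, the vectors $h(S)$ and $h(S')$ are independent. Lemma \ref{lem:comm} with constant $Z_0$ therefore gives
\begin{equation}\label{eq:gram}
\langle F_a,F_{a'}\rangle=\langle h(S),h(S')\rangle=\|h(S\cap S')\|^2+o(1)\longrightarrow\kappa(a+a').
\end{equation}
The limit is also valid when $a$ or $a'$ is zero, since $\langle f,h(S)\rangle=\|h(S)\|^2$. From $\|F_a-F_{a'}\|^2\ge0$, we see that $\kappa$ is midpoint convex on the nonnegative rationals, and hence convex there. Consequently, for positive rationals $a,b$,
\begin{equation}\label{eq:slope}
\kappa(b)-\kappa(a+b)\le\frac ab\big(\kappa(0)-\kappa(b)\big)\le\frac ab .
\end{equation}

\begin{lem}\label{lem:extra}
(Extrapolation). For $\zeta>0$ and an integer $k_0\ge1$, there are reals $c_{k_0},\dots,c_{k_1}$ such that, for every rational $a>0$,
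\[
\limsup_n\Big\|F_a-\sum_{k=k_0}^{k_1}c_kF_{ka}\Big\|\le\zeta .
\]
\end{lem}

\begin{proof}
By \eqref{eq:gram}, the Hankel matrices $(\kappa((k+l)a))_{k,l\ge0}$ are positive semidefinite. Hamburger's theorem \cite{Akh} gives a probability measure $\omega$ on $\mathbb R$ with $\kappa(ka)=\int x^k\,d\omega$ for all $k\ge0$. These moments are bounded, so $\omega$ is supported on $[-1,1]$. The squared norm in the statement converges to $\int(x-\sum_kc_kx^k)^2\,d\omega$. By the Stone--Weierstrass theorem, $x$ is a uniform limit on $[-1,1]$ of polynomials divisible by $x^{k_0}$.
\end{proof}

Next we show that a noisy observation of the samples sees little of $f-F_a$.

\begin{lem}\label{lem:invisible}
(Smoothing). Let $a,b$ be positive rationals. If $(X,B)$ is nearly i.i.d.\ given $W$ with a reference law $\lambda$ satisfying $s^*(\lambda)<e^{-b}$, then
\[
\limsup_n\|\E[f-F_a|B,W]\|^2\le a/b .
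\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:wring} with $T=W$, $A=X$ and $s=e^{-b}$, so that $\Gamma$ is a $b$-set. Let $S$ be an $a$-set independent of everything else. Then $F_a=\E[h(S)|X,W,Z,\Gamma]$, and
\begin{align*}
\|\E[f-F_a|B,W]\|^2
&\le\|\E[f-F_a|\Gamma,X_\Gamma,W,Z]\|^2+o(1)\\
&\le\|\E[f-h(S)|S,\Gamma,X_\Gamma,W,Z]\|^2+o(1)\\
&=\|h(\Gamma)-h(S\cap\Gamma)\|^2+o(1).
\end{align*}
The last line follows from Lemmas \ref{lem:pin} and \ref{lem:comm}. It converges to $\kappa(b)-\kappa(a+b)$, which is at most $a/b$ by \eqref{eq:slope}.
\end{proof}

The last lemma says that $h(S)$ remains an almost unbiased estimate of $F_a$ given a weak observation of $S$.

\begin{lem}\label{lem:cont}
(Continuity). For every rational $a>0$ and every $\zeta>0$, there is $\gamma\in(0,1)$ with the following property. Let $S$ be an $a$-set, and let $(X,S,B)$ be nearly i.i.d.\ given $W$. Suppose that the reference law satisfies
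\[
\lambda_{XS}=P_X\times\mathrm{Bern}(e^{-a}),\qquad
\|\lambda_{SXB}-\lambda_S\times\lambda_{XB}\|_{\rm TV}\le\gamma.
\]
Then $\limsup_n\|\E[h(S)|X,B,W]-F_a\|\le\zeta$.
\end{lem}

\begin{proof}
Choose a rational $a'\in(0,a)$ with $(a-a')/a'\le\zeta^2/4$, and define $s$ by $e^{-a}+s(1-e^{-a})=e^{-a'}$. Choose $\gamma$ so that
\[
\gamma':=\frac{2\gamma}{(1-e^{-a})\min_xP_X(x)}<s .
\]

By maximal coupling, there is a memoryless channel from $(X,S,B)$ to a set $\tilde S$ with the following two properties under the reference law. The letter $\tilde S_i$ is $\mathrm{Bern}(e^{-a})$ and independent of $(X_i,B_i)$, and it differs from $S_i$ with probability at most $\gamma$. Correct $\tilde S$ against $(X,B)$ with $t=\gamma$. This produces an $a$-set $S'$ that is independent of $(X,B,W)$. Thus $\E[h(S')|X,B,W]=F_a$, and it suffices to show that $\|h(S)-h(S')\|\le\zeta+o(1)$.

The triple $(X,S,S')$ is nearly i.i.d.\ given $W$, and $S_i\ne S'_i$ has reference probability at most $2\gamma$. Apply Lemma \ref{lem:wring} with $T=(S,X_S,W)$ and $A=X$, the observed letter being $X_i$ for $i\in S'$ and a blank otherwise. The laws $\pi_i$ are the conditional reference laws given the $i$th letter of $(S,X_S)$. For $i\in S$, the letter $X_i$ is constant, so $s^*(\pi_i)=0$. For $i\notin S$, every input gives a blank with probability at least $1-\gamma'$, so $s^*(\pi_i)\le\gamma'<s$ by convexity. Hence
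\[
\|\E[f|S,S',X_{S\cup S'},W]\|^2\le\|\E[f|S,\Gamma,X_{S\cup\Gamma},W,Z]\|^2+o(1)=\kappa(a')+o(1),
\]
where the equality is Lemma \ref{lem:pin} for the $a'$-set $S\cup\Gamma$. By the Pythagorean theorem and \eqref{eq:slope},
\[
\|\E[f|S,S',X_{S\cup S'},W]-h(S)\|^2\le\kappa(a')-\kappa(a)+o(1)\le\zeta^2/4+o(1).
\]
The same argument applies with $S$ and $S'$ interchanged, and the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}

Let $s_0<1$ be the larger of the constants $s^*$ of $P$ in its two directions. Fix $\zeta\in(0,1/2)$, and choose in turn:
\begin{itemize}
\item a rational $b>0$ with $e^{-b}>(1+s_0)/2$;
\item a rational $a>0$ with $a/b\le\zeta^2$;
\item an integer $k_0\ge1$ with $\sum_{k\ge k_0}e^{-ka}\le\zeta$;
\item coefficients $c_{k_0},\dots,c_{k_1}$ as in Lemma \ref{lem:extra}.
\end{itemize}
Write $F=F_a$, and let $G$ be its counterpart for the second terminal.

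\emph{Step 1: Construction.} Let $S_{k_0},\dots,S_{k_1}$ be independent sets of densities $e^{-ka}$, independent of $(X,Y,W)$. Their union $S$ has density at most $\zeta$. Put
\[
B=\big((S_k)_k,X_S,Y_S\big),\qquad T=(B,W),
\]
and regard $B$ as a sequence that is blank outside $S$. Let $A$ be obtained from $(X,Y)$ by replacing the letters in $S$ with fresh samples of $P$. Then $(X,Y,B,A)$ is nearly i.i.d.\ given $W$. Under the reference law, $A_i\sim P$ is independent of $B_i$. Correct $A$ against $B$, with a small parameter $t$ to be chosen below. This gives $(\hat X,\hat Y)\sim P^N$, independent of $T$.

\emph{Step 2: The information in $T$.} By the chain rule and \eqref{eq:id},
\begin{align*}
I(U,V;B|W)&\le D(X_S,Y_S\|P^S|S,U,V,W)\\
&\le\E\sum_{i\in S}D(X_i,Y_i\|P|X_{<i},Y_{<i},U,V,W)\\
&\le\zeta\,D(X,Y\|P^N|U,V,W)\le\zeta n\log|\mathcal U||\mathcal V|+o(n).
\end{align*}
Since $I(U,V;W|M)=o(n)$, the same bound holds for $I(U,V;T|M)$.

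\emph{Step 3: $F$ is almost determined by $(\hat X,T)$.} Let $X'$ be a conditionally independent copy of $X$ given $(\hat X,T)$. Let $F'_{ka}$ be $F_{ka}$ evaluated at $(X',W)$. By Remark \ref{rem:closure}, $(X,X',B)$ is nearly i.i.d.\ given $W$.

Under the reference law, $X_i$ equals a fixed function of $(\hat X_i,B_i)$ with probability at least $1-t$. Hence $X_i\ne X_i'$ has probability at most $2t$. The $i$th letter of $S_k$ is independent of $X_i$, so its joint law with $(X_i,X_i')$ is within $4t$ of the product of the two laws. By Lemma \ref{lem:cont}, we can choose $t$, independently of $n$, so that for every $k\in\{k_0,\dots,k_1\}$,
\begin{equation}\label{eq:anchor}
\big\|\E[h(S_k)|X,X',W]-F_{ka}\big\|\le\frac{\zeta}{\sum_l|c_l|}+o(1).
\end{equation}
We take $t$ small enough for the second terminal as well.

Now $h(S_k)$ is a function of $T$, and the law of $(X,X',T)$ is symmetric in $X$ and $X'$. Therefore \eqref{eq:anchor} also holds with $F'_{ka}$ in place of $F_{ka}$. Applying Lemma \ref{lem:extra} to both $X$ and $X'$, we obtain $\|F_a-F_a'\|\le4\zeta+o(1)$. Let
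\[
\phi=\E[F|\hat X,T],\qquad\psi=\E[G|\hat Y,T].
\]
Since $\phi=\E[F_a'|X,\hat X,T]$, Jensen's inequality gives the first of the following bounds, and the second is symmetric:
\begin{equation}\label{eq:det}
\|F-\phi\|\le4\zeta+o(1),\qquad\|G-\psi\|\le4\zeta+o(1).
\end{equation}

\emph{Step 4: The remainder is almost uncorrelated with the other terminal.} Under the reference law, the channel from $X_i$ to $(Y_i,B_i)$ acts as $P_{Y|X}$ with probability at least $1/2$. Its constant $s^*$ is thus at most $(1+s_0)/2$. Lemma \ref{lem:invisible} gives
\begin{equation}\label{eq:rem1}
\|\E[f-F|Y,T]\|\le\zeta+o(1).
\end{equation}
Next, generate $Y''$ from $\hat X$ through the memoryless channel $P_{Y|X}$. Then $(\hat X,Y'',T)$ has the same law as $(\hat X,\hat Y,T)$. The reference channel from $X_i$ to $(Y''_i,B_i)$ also has $s^*\le(1+s_0)/2$, because outside $S$ it is a mixture of $P_{Y|X}$ and a channel that ignores its input. Since $\hat f-\phi=\E[f-F|\hat X,T]$, Lemma \ref{lem:invisible} gives
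\begin{equation}\label{eq:rem2}
\|\E[\hat f-\phi|\hat Y,T]\|=\|\E[f-F|Y'',T]\|\le\zeta+o(1).
\end{equation}
The counterparts of \eqref{eq:rem1} and \eqref{eq:rem2} hold for the second terminal.

\emph{Step 5: Conclusion.} We have
\begin{align*}
fg^\top-\hat f\hat g^\top={}&(f-F)g^\top+F(g-G)^\top\\
&+(F-\phi)G^\top+\phi(G-\psi)^\top\\
&-(\hat f-\phi)\hat g^\top-\phi(\hat g-\psi)^\top .
\end{align*}
Take conditional expectations given $T$. In the first term, $g$ is a function of $(Y,T)$, so $f-F$ may be replaced by $\E[f-F|Y,T]$. The second, fifth and sixth terms are treated likewise, conditioning on $(X,T)$, $(\hat Y,T)$ and $(\hat X,T)$ respectively. By \eqref{eq:trace}, \eqref{eq:det}, \eqref{eq:rem1} and \eqref{eq:rem2},
\[
\E\big\|\E[fg^\top-\hat f\hat g^\top|T]\big\|_*\le12\zeta n+o(n).
\]
For small $\zeta$ and large $n$, this bound and Step 2 give \eqref{eq:transfer}. This contradicts the choice of the sequence. \qed

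\section{Application to Non-Interactive Simulation}

We first reduce a protocol to the setting of Theorem \ref{thm:transfer}. Appending independent private bits to the two sides of $P$ changes neither $\Sim(P)$ nor the nonzero singular values of $P$. We do so freely.

\begin{lem}\label{lem:change}
(Change of measure). Fix $L>0$. Suppose there is a sequence of $(n,R_n,o(1))$-protocols with $N\ge Ln$ and error at most $1-e^{-o(n)}$. After a fixed number of private bits is appended to $P$, there are random variables $(M,X,Y)$, a function $U$ of $(X,M)$, and a function $V$ of $(Y,M)$, such that
\[
H(M)\le nR_n+o(n),\qquad D(X,Y\|P^N|M)=o(n),\qquad D(U,V\|Q^n)=o(n).
\]
\end{lem}

\begin{proof}
Let $p$ be the output law. One minus the error equals $\alpha=\sum_{u,v}\min\{p(u,v),Q^n(u,v)\}$.

Replace the transcript by a uniform guess, and include the guess in $M$. The guess is correct with probability $e^{-o(n)}$, independently of everything else. Hence the new output law is at least $e^{-o(n)}p$ pointwise. Next, each local channel can be implemented to within $e^{-n}$ in total variation using $O(n)$ fair bits. Since $N\ge Ln$, a fixed number of appended bits per sample suffices. We may thus assume that the maps are deterministic, that there is no communication, and that $\alpha\ge e^{-o(n)}$.

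Put $p'=\min\{p,Q^n\}/\alpha$. Multiply the law of $(M,X,Y)$ by $p'(U,V)/p(U,V)$, which is at most $1/\alpha$. Under the new law, $(U,V)\sim p'\le Q^n/\alpha$. Both relative entropies are therefore at most $\log(1/\alpha)$.
\end{proof}

\subsection{Unlimited Samples: The Optimal Rate of Common Randomness}

\begin{defn}
The \emph{common information of $Q$ relative to $P$} is
\[
C_P(Q)=\min\big\{I(U_1,V_1;W):\ (U_1,V_1)\sim Q,\ \ Q_{U_1V_1|W=w}\in\Sim(P)\text{ for all }w\big\}.
\]
\end{defn}

The set $\Sim(P)$ is compact and contains all point masses. By Carath\'eodory's theorem the minimum is attained, and
\begin{equation}\label{eq:bary}
C_P(Q)=\min\Big\{\int D(q\|Q)\,d\omega(q):\ \omega\text{ is a probability measure on }\Sim(P),\ \int q\,d\omega(q)=Q\Big\}.
\end{equation}

\begin{prop}\label{prop:basic}
(a) $C_P(Q)=0$ if and only if $Q\in\Sim(P)$.

(b) If $P$ is a product distribution, then $C_P(Q)$ is Wyner's common information.

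(c) For $0\le\beta<1$, $C_\beta(Q)$ is the infimum of $C_P(Q)$ over finite sources with $\rhom(P)\le\beta$.
\end{prop}

\begin{proof}
Parts (a) and (b) follow from the definition. For (c), recall that $\rhom(U;V|W)=\max_w\rhom(U;V|W=w)$ and that $W$ may be taken finite in the definition of $C_\beta$ \cite{Yu}. Every member of $\Sim(P)$ has maximal correlation at most $\rhom(P)$ \cite{Wit,KA}, which gives one inequality. For the other, take $P$ to be the product of the conditional laws of $Q$ given the values of $W$, and use tensorization.
\end{proof}

\begin{thm}\label{thm:main}
(Optimal rate and exponential strong converse). Let $P$ and $Q$ be finite, with $\rhom(P)<1$.

1) If $R>C_P(Q)$, there are $(n,R,0)$-protocols whose error tends to zero.

2) If $0\le R<C_P(Q)$, there is $c>0$ such that, for all sufficiently large $n$, every $(n,R,c)$-protocol has error at least $1-e^{-cn}$, however many samples it uses.
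\end{thm}

\begin{rem}
Without communication, the corresponding weak converse is elementary, since each pair $(U_j,V_j)$ has a conditional law in $\Sim(P)$ given $M$. That argument fails once we condition on a transcript or on the success of the protocol. For a product source and no communication, statement 2) is due to Yu and Tan \cite{YT}.
\end{rem}

\begin{proof}
Let $W$ attain $C_P(Q)$, and suppose $R>C_P(Q)$. By the soft covering lemma \cite{Wyner,Cuff}, there are codebooks of $\lfloor e^{nR}\rfloor$ words $w^n$ for which the uniform mixture of the laws $\prod_jQ_{U_1V_1|W=w_j}$ has total variation distance $o(1)$ from $Q^n$. The terminals select a word using $M$. They simulate each factor to within $n^{-2}$ from a separate block of samples. This proves 1).

Suppose that 2) fails. Adding unused samples if necessary, we may apply Lemma \ref{lem:change} along a sequence of values of $n$. Fix $\epsilon>0$, and let $T$ be given by Theorem \ref{thm:transfer}. Let $J$ be an independent uniform index in $[n]$, and let $q$ be the conditional law of $(U_J,V_J)$ given $(J,T)$. By Remark \ref{rem:blocks}, $\E\,\mathrm{dist}(q,\Sim(P))\le\epsilon$. Superadditivity and \eqref{eq:id} give
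\begin{align*}
D(\E q\|Q)&\le\tfrac1nD(U,V\|Q^n)=o(1),\\
\E D(q\|Q)&\le\tfrac1n\big[D(U,V\|Q^n)+H(M)+I(U,V;T|M)\big]\le R+\epsilon+o(1).
\end{align*}
Let $n\to\infty$ and then $\epsilon\to0$, and take a weak limit $\omega$ of the laws of $q$. It is supported on $\Sim(P)$ and has mean $Q$. By lower semicontinuity, $\int D(q\|Q)\,d\omega\le R$. Hence $C_P(Q)\le R$ by \eqref{eq:bary}, a contradiction.
\end{proof}

Taking $R$ small and using Proposition \ref{prop:basic}(a), we obtain the following.

\begin{cor}\label{cor:product}
(Direct product theorem). Let $P$ and $Q$ be finite, with $\rhom(P)<1$. If $Q\notin\Sim(P)$, there is $c>0$ such that, for all sufficiently large $n$, every $(n,c,c)$-protocol has error at least $1-e^{-cn}$.
\end{cor}

\begin{rem}\label{rem:borell}
Let $0<\frac2\pi\arcsin\rho<\sigma<\rho<1$. Let $P$ be a finite quantization of a Gaussian pair with correlation $\rho$, fine enough that $\rhom(P)>\sigma$. Let $Q$ be a pair of fair bits with correlation $\sigma$. Borell's inequality \cite{Borell} shows that $Q\notin\Sim(P)$, so Corollary \ref{cor:product} applies. On the other hand, $C_{\rhom(P)}(Q)=0$, and by \cite[Theorem 1 and Example 2]{KA} the hypercontractivity ribbon of $Q$ contains that of $P$. Neither the maximal correlation nor hypercontractivity detects the impossibility.
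\end{rem}

\subsection{Limited Samples: A Singular Value Bound}

Let $k_\tau(P)$ be the number of singular values exceeding $\tau$ of the operator $u\mapsto\E[u(X_1)|Y_1]$ on mean-zero functions, where $(X_1,Y_1)\sim P$. For exact simulation without communication, such singular values obey a data processing inequality of Kang and Ulukus \cite{KU}. The trace norm in Theorem \ref{thm:transfer} makes the resulting bound robust.

\begin{thm}\label{thm:limited}
(Impossibility with limited samples). Let $P$ and $Q$ be finite, with $\rhom(P)<1$. Suppose that $\tau\ge\rhom(P)^2$, $L>0$ and $Lk_\tau(P)<k_\tau(Q)$. Then there is $c>0$ such that, for all sufficiently large $n$, every $(n,c,c)$-protocol with $N\le Ln$ has error at least $1-e^{-cn}$.
\end{thm}

\begin{proof}
Suppose not. Apply Lemma \ref{lem:change} with $N=\lceil Ln\rceil$ and $R_n\to0$, and then apply Theorem \ref{thm:transfer}. For large $n$, \eqref{eq:id} gives $D(U,V\|Q^n|T)\le2\epsilon n$. Marton's inequality \cite{Marton} states that a law at relative entropy $D$ from a product law on $n$ letters can be coupled to it with at most $\sqrt{nD/2}$ expected disagreements. Hence there is $(\tilde U,\tilde V)\sim Q^n$, independent of $T$, that differs from $(U,V)$ in at most $\sqrt\epsilon\,n$ positions on average.

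Let $k=k_\tau(Q)$. Let $\sigma_1\ge\dots\ge\sigma_k>\tau$ be the leading singular values of $Q$, with orthonormal mean-zero singular functions $\xi_l$ and $\chi_l$. Form the vectors $\xi=(\xi_l(\tilde U_j))_{j,l}$ and $\chi=(\chi_l(\tilde V_j))_{j,l}$ in $\mathbb R^{nk}$. Put $\hat\xi=\E[\xi|\hat X,T]$ and $\hat\chi=\E[\chi|\hat Y,T]$. Up to errors of norm $O(\epsilon^{1/4})$, the vectors $\xi$ and $\chi$ are images of $f$ and $g$ under linear maps of bounded operator norm. By \eqref{eq:trace} and \eqref{eq:transfer},
\begin{equation}\label{eq:sv}
\E\big\|\E[\xi\chi^\top|T]-\E[\hat\xi\hat\chi^\top|T]\big\|_*=O(\epsilon^{1/4}n),
\end{equation}
where the implied constant depends only on $Q$.

The first matrix is diagonal, with $nk$ entries that are all at least $\sigma_k$. Given $T$, the entries of $\xi$ are orthonormal with mean zero, and so are those of $\chi$. The second matrix is therefore the conditional expectation operator of $P^N$ on mean-zero functions, composed with two contractions. The singular values of $P^N$ are products of those of $P$, and a product with two or more nontrivial factors is at most $\rhom(P)^2\le\tau$. Hence the second matrix has at most $Nk_\tau(P)$ singular values above $\tau$.

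By Mirsky's inequality \cite{Bhatia}, the trace norm of a difference is at least the $\ell^1$ distance between the ordered singular values. The left side of \eqref{eq:sv} is thus at least $(nk-Nk_\tau(P))(\sigma_k-\tau)$. For small $\epsilon$ and large $n$, this is a contradiction.
\end{proof}

The \emph{simulation capacity} \cite{KA} is the supremum of the ratios $n/N$ that are achievable with vanishing error, using neither communication nor common randomness.

\begin{cor}
Let $P$ be a binary source with $\rhom(P)<1$. Suppose that a finite target $Q$ can be obtained from one sample of $P$ by local channels, and that $\rhom(Q)>\rhom(P)^2$. Then the simulation capacity equals one. At any fixed ratio $n/N>1$ the error is $1-e^{-\Omega(n)}$, even with $o(n)$ bits of communication and common randomness.
\end{cor}

\begin{proof}
Letter-by-letter processing achieves the ratio one. For $\tau=\rhom(P)^2$, we have $k_\tau(P)\le1\le k_\tau(Q)$, so Theorem \ref{thm:limited} applies for every $L<1$.
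\end{proof}

For example, the corollary applies to pairs of fair bits with source correlation $\rho<1$ and target correlation $\sigma\in(\rho^2,\rho]$. The mutual information bound is strictly larger than one whenever $\sigma<\rho$.

\subsection{Boxes}

Now suppose that the terminals also receive inputs $A\sim P_A^n$ and $B\sim P_B^n$. The inputs are independent of each other and of all the resources, and $P_A,P_B$ have full support on finite sets. The target is a \emph{box}, that is, a channel $Q_{UV|AB}$. The error is now the total variation distance between the law of $(A,B,U,V)$ and $(P_AP_BQ_{UV|AB})^n$.

Call a box \emph{simulable} if it is a limit of boxes in which each terminal computes its output from its input, its samples of $P$ and private randomness. Define $C_P(Q_{UV|AB})$ as the minimum of $I(U_1,V_1;W|A_1,B_1)$ over variables $W$ that are independent of $(A_1,B_1)$ and whose conditional boxes are all simulable. Set it to $\infty$ if there is no such $W$. The proof of the next theorem is given in Appendix \ref{app:box}.

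\begin{thm}\label{thm:box}
(Boxes with independent inputs). Let $P$ be finite with $\rhom(P)<1$. For every box with finite alphabets and independent inputs, both statements of Theorem \ref{thm:main} hold with $C_P(Q_{UV|AB})$ in place of $C_P(Q)$.
\end{thm}

\section{Concluding Remarks}

In this paper, we showed that the correlations of $n$ pairs of local outputs can be transferred from a nearly i.i.d.\ finite source to an exactly i.i.d.\ one. The result does not require a description of the simulation set, so it applies equally to spectral, hypercontractive and isoperimetric obstructions. It yields an exponential strong converse at the optimal rate of common randomness. By Proposition \ref{prop:basic}(c), the information-correlation function $C_\beta$ is the infimum of this rate over finite sources of maximal correlation at most $\beta$.

Two questions remain. First, our proof passes to subsequences and gives no explicit exponent. It would be interesting to know whether the exponent in Corollary \ref{cor:product} is at least polynomial in the distance from $Q$ to $\Sim(P)$. Second, Theorem \ref{thm:transfer} controls pairwise statistics of the outputs, but not their joint entropy. For this reason, we have proved a strong converse for the simulation capacity only where the capacity is zero because $Q\notin\Sim(P)$, or where the singular value bound is tight.

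\appendix

\section{Proof of Lemma \ref{lem:corr}}\label{app:corr}

Discard the letters of zero $\lambda$-probability, and let $\lambda_*=\min_a\lambda(a)$. We generate $\hat A_1,\dots,\hat A_N$ in order. Let $p_i$ be the conditional law of $A_i$ given $(T,\hat A_{<i})$, and put $\Delta_i=\max_a|p_i(a)/\lambda(a)-1|$. Set $\hat A_i=A_i$ with probability
\[
r_i=\begin{cases}(1-t)\lambda(A_i)/p_i(A_i),&\Delta_i\le t/2,\\ 0,&\Delta_i>t/2,\end{cases}
\]
and otherwise draw $\hat A_i$ afresh from $\lambda$. Note that $r_i<1$. In both cases the conditional law of $\hat A_i$ given $(T,\hat A_{<i})$ is $\lambda$. Hence $\hat A\sim\lambda^N$ is independent of $T$.

In both cases, $|r_i-(1-t)|\le2\Delta_i/t$. Given $(A,T,\hat A_{<i})$, the relative entropy from the law of $\hat A_i$ to $\mathsf N_t(\cdot|A_i)$ is therefore at most
\[
D\big(\mathrm{Bern}(r_i)\|\mathrm{Bern}(1-t)\big)\le\frac{(r_i-(1-t))^2}{t(1-t)}\le\frac{4\Delta_i^2}{t^3(1-t)}\le\frac{2D(p_i\|\lambda)}{t^3(1-t)\lambda_*^2},
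\]
where the last step is Pinsker's inequality. Finally, $\hat A_{<i}$ is generated from $(T,A_{<i})$, so convexity gives
\[
\sum_i\E D(p_i\|\lambda)\le\sum_iD(A_i\|\lambda|T,A_{<i})=D(A\|\lambda^N|T).
\]
The chain rule completes the proof.

\section{Proof of Lemma \ref{lem:wring}}\label{app:wring}

\emph{Step 1: One letter.} We claim that there is a constant $K$ such that, for every $\pi$ in the list and every $\nu\ll\pi$,
\begin{equation}\label{eq:robust}
D(\nu_B\|\pi_B)\le sD(\nu_A\|\pi_A)+K\,D(\nu_{B|A}\|\pi_{B|A}|\nu_A).
\end{equation}
The function $\varphi(w)=(w^2\log w^2-w^2+1)^{1/2}$ is Lipschitz on bounded subintervals of $[0,\infty)$. For any pmf $p\ll\pi_B$, the quantity $D(p\|\pi_B)^{1/2}$ is the $L^2(\pi_B)$ norm of $\varphi(\sqrt{p/\pi_B})$. Let $\nu'=\nu_A\pi_{B|A}$. By Minkowski's inequality, for a constant $K'$,
\begin{align*}
D(\nu_B\|\pi_B)^{1/2}
&\le D(\nu'\|\pi_B)^{1/2}+K'\Big(\sum_b\big(\sqrt{\nu_B(b)}-\sqrt{\nu'(b)}\big)^2\Big)^{1/2}\\
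&\le\big(s^*(\pi)D(\nu_A\|\pi_A)\big)^{1/2}+K'D(\nu_{B|A}\|\pi_{B|A}|\nu_A)^{1/2}.
\end{align*}
The second line uses that the squared Hellinger distance is at most the relative entropy, followed by data processing. Squaring gives \eqref{eq:robust}, since $s^*(\pi)<s$ or $s^*(\pi)=0$.

\emph{Step 2: Many letters.} Fix a value of $T$, let $\mu$ be the conditional law of $(A,B)$, and let $\pi=\prod_i\pi_i$. For $\nu\ll\mu$, define
\[
\Phi(\nu)=\E_\Gamma D(\nu_{A_\Gamma}\|\pi_{A_\Gamma})+K\big[D(\nu\|\pi)-D(\nu_A\|\pi_A)\big]-D(\nu_B\|\pi_B).
\]
We show that $\Phi\ge0$ by the hybrid argument that compares a channel with an erasure channel \cite{Sam,PW}.

Under $\nu$, let $D_i$ be the relative entropy of $(B_{\le i},A_{\Gamma\cap(i,N]})$ to the corresponding marginal of $\pi$, averaged over $\Gamma$. Put $O_i=(B_{<i},A_{\Gamma\cap(i,N]})$. Apply \eqref{eq:robust} to the conditional law of $(A_i,B_i)$ given $O_i$, and then use convexity:
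\begin{align*}
D_i-D_{i-1}&=\E_\Gamma\big[D(B_i\|\pi_{B_i}|O_i)-sD(A_i\|\pi_{A_i}|O_i)\big]\\
&\le K\,\E_\Gamma D(B_i\|\pi_{B_i|A_i}|A_i,O_i)\le K\,D(B_i\|\pi_{B_i|A_i}|A,B_{<i}).
\end{align*}
Summing over $i$ gives $\Phi(\nu)\ge0$. It is also clear that $\Phi(\mu)\le(K+1)D(\mu\|\pi)$.

\emph{Step 3: An optimal decomposition.} Let $\eta>0$. Choose a finite decomposition $\mu=\sum_zp_z\nu_z$ that minimizes
\[
\sum_zp_z\big[\Phi(\nu_z)+\eta D(\nu_z\|\mu)\big].
\]
A minimizer exists by continuity and Carath\'eodory's theorem. Let $Z$ be the index of the component. Comparing with the trivial decomposition, using $\Phi\ge0$, and averaging over $T$, we obtain
\[
I(A,B;Z|T)\le\frac{K+1}{\eta}\,D(A,B\|\pi|T).
\]
This is $o(n)$ if $\eta=\eta_n$ tends to zero slowly enough.

Fix a component $\nu=\nu_z$ and a real function $u$ of $A$ with mean zero under $\nu$. For small $\gamma$, split $\nu$ into the two laws $\nu(1\pm\gamma u)$ with equal weights. By \eqref{eq:id}, the average relative entropy of any function $O$ of $(A,B)$ then increases by
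\[
\frac{\gamma^2}{2}\,\E_\nu\big[(\E_\nu[u|O])^2\big]+O(\gamma^3).
\]
The contributions of the two terms multiplied by $K$ cancel, because $u$ is a function of $A$. The split cannot decrease the objective, so
\[
\E_\nu\big[(\E_\nu[u|B])^2\big]\le\E_\Gamma\E_\nu\big[(\E_\nu[u|A_\Gamma])^2\big]+\eta\,\E_\nu[u^2].
\]
The inequality remains true when a constant is added to $u$. Averaging over $(T,Z)$ and summing over the entries of a vector completes the proof.

\section{Proof of Theorem \ref{thm:box}}\label{app:box}

Write $Q$ for $Q_{UV|AB}$. For achievability, apply soft covering to the channel from $W$ to $(A_1,B_1,U_1,V_1)$. Its mutual information is $I(U_1,V_1;W|A_1,B_1)$, and the terminals can simulate each conditional box to any accuracy.

Suppose that the converse fails at rate $R$. Repeat the proof of Lemma \ref{lem:change} with $(A,B,U,V)$ as the output. We obtain variables with $H(M)\le nR+o(n)$ and
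\[
D(A,B,X,Y\|P_A^nP_B^nP^N|M)=o(n),\qquad D\big(A,B,U,V\|(P_AP_BQ)^n\big)=o(n).
\]
Here $U$ is a function of $(A,X,M)$, and $V$ is a function of $(B,Y,M)$.

Fix an integer $m$. We use conditional copies, as in the entropy approach to Sidorenko's conjecture \cite{Szegedy}. Let $A^{(1)},\dots,A^{(m)}$ be conditionally independent copies of $A$ given $(B,X,Y,M)$. Then let $B^{(1)},\dots,B^{(m)}$ be conditionally independent copies of $B$ given $(A^{(1)},\dots,A^{(m)},X,Y,M)$. Every tuple $(A^{(k)},B^{(l)},X,Y,M)$ has the original law. Each of the two copying steps multiplies the first relative entropy above by at most $m$.

Let $M'$ consist of $M$ and all the copies. Then $D(X,Y\|P^N|M')=o(n)$. Let $U^{(k)}$ and $V^{(l)}$ be the outputs on the inputs $A^{(k)}$ and $B^{(l)}$. Apply Theorem \ref{thm:transfer} to $M'$ and to the output letters $(U_j^{(k)})_k\in\mathcal U^m$ and $(V_j^{(l)})_l\in\mathcal V^m$. Let $J\in[n]$ and $k,l\in[m]$ be independent and uniform. Let $q$ be the conditional law, given $(J,T)$, of
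\[
\big(A_J^{(k)},B_J^{(l)},U_J^{(k)},V_J^{(l)}\big).
\]
Then $\E q\to P_AP_BQ$.

Let $\hat P_A$ and $\hat P_B$ be the empirical laws of the $m$ inputs of each terminal at position $J$. By Remark \ref{rem:blocks}, $q$ is within expected distance $O_m(\epsilon)$ of $\hat P_A\hat P_B$ times a simulable box. Indeed, a terminal can simulate its $m$ outputs and, on receiving an input, use a uniformly chosen copy that carries this input. By superadditivity, the $2m$ inputs at position $J$ converge in law to independent samples of $P_A$ and $P_B$. Hence $\hat P_A$ and $\hat P_B$ approach $P_A$ and $P_B$ in probability as $n\to\infty$ and then $m\to\infty$.

The functional $\Delta(q)=D(q\|q_{AB}Q)$ is convex and lower semicontinuous. By convexity, superadditivity and \eqref{eq:id},
\begin{align*}
n\,\E\Delta(q)&\le\max_{k,l}D\big(U^{(k)},V^{(l)}\,\big\|\,Q^n(\cdot|A^{(k)},B^{(l)})\,\big|\,T\big)\\
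&\le o(n)+H(M)+I(X,Y;M'|M)+\epsilon n\le n(R+\epsilon)+o(n).
\end{align*}
Let $n\to\infty$, then $\epsilon\to0$, and then $m\to\infty$. A weak limit of the laws of $q$ represents $Q$ as a mixture of simulable boxes, with a mixing variable that is independent of the inputs and has conditional mutual information at most $R$. By Carath\'eodory's theorem, the mixture may be taken finite. Hence $C_P(Q)\le R$, a contradiction.

\end{document}
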